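# ONE STRAY EIGENVALUE: CLUSTERED HESSIANS AND THE DETERMINISTIC COMPLEXITY OF NEWTON–KRYLOV METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate residual method (CR) solves a positive definite system accurately in three iterations if all eigenvalues but one lie in two sufficiently tight clusters. We ask whether a function is easy to minimize when its Hessian has this property at every point. If there is no stray eigenvalue, it is: two gradient steps reduce the error by a factor that vanishes with the cluster width. We prove that one stray eigenvalue removes this advantage. In every dimension, and for clusters of any positive width at the ends of $[\mu,L]$, smooth functions with at most one stray eigenvalue at each point interpolate any finitely many values and gradients of any function whose curvature bounds lie in $(\mu,L)$. Consequently, for $\mu>0$ and in high dimension, every deterministic method needs $\Omega(\sqrt{L/\mu}\,\log(1/\epsilon))$ evaluations on this class, even with exact derivatives of all orders. The nonconvex $\Omega(\epsilon^{-2})$ bound persists as well. No bound on third derivatives is imposed. The proof uses total positivity to make eigenvalues cross the gap one at a time.

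**Key words.** unconstrained optimization, conjugate residual method, inexact Newton method, eigenvalue clustering, oracle complexity, total positivity

**AMS subject classifications.** 15B48, 49M15, 65F10, 90C30, 90C60

## 1. Introduction.

We study the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x),\tag{1}$$

where $f$ is smooth. An inexact Newton method obtains its steps by applying a Krylov method to

$$Hs=-g,\qquad H=\nabla^2f(x),\quad g=\nabla f(x).\tag{2}$$

Dahito and Orban (2019) adapted the conjugate residual method (CR) to this task in linesearch and trust-region methods. They compared it with the conjugate gradient method by counting evaluations and Hessian-vector products, and left preconditioning for future work.

For a single system, a standard goal of preconditioning is to gather the eigenvalues in a few clusters, with a few exceptions (Axelsson and Lindskog (1986)). We ask what is gained for (1) if that goal is met at every $x$.

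Fix real numbers $\mu<L$ and $0<\delta<\frac12$. Let $\mathcal F(\mu,L)$ contain the $C^1$ functions $f$ for which $f-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex. We call an eigenvalue *stray* if it lies in

$$\big(\mu+\delta(L-\mu),\ L-\delta(L-\mu)\big).$$

Let $\mathcal C_r(\delta)$ contain the $C^\infty$ functions of $\mathcal F(\mu,L)$ whose Hessian has, at every point, at most $r$ stray eigenvalues, counted with multiplicity. When $\mu>0$, we write $\kappa=L/\mu$.

If $\mu>0$ and $\delta$ is small, the classes $\mathcal C_0(\delta)$ and $\mathcal C_1(\delta)$ differ by one iteration as far as (2) is concerned. For (1), they are at opposite extremes.

- On $\mathcal C_0(\delta)$, two gradient evaluations reduce the distance to the minimizer by a factor $\epsilon$ as soon as $\delta\le\epsilon^2/(2\kappa^2)$.
- On $\mathcal C_1(\delta)$, for every $\delta$ and in high dimension, a deterministic method needs at least $\frac12(\sqrt\kappa-1)\log(1/(2\epsilon))$ evaluations to guarantee the same reduction, even if each evaluation returns all derivatives.

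The second statement follows from our main result, Theorem 2. It says that finitely many values and gradients cannot distinguish $\mathcal C_1(\delta)$ from a class with no clustering at all. The theorem holds in every dimension and does not require convexity.

Kelner et al. (2022) asked whether the benefit of clusters extends beyond quadratics. For a fixed number of well-conditioned components acting on fixed orthogonal subspaces, they obtained complexity polylogarithmic in $\kappa$. They also showed that the orthogonality of their decomposition cannot be dropped. Su, Zhang, and Zhao (2026) studied nonquadratic problems whose Hessian spectrum lies in two intervals on either side of zero. Liu et al. (2023) and Doikov, Stich, and Jaggi (2024) exploited a few dominant eigenvalues under smoothness assumptions on the Hessian. We know of no earlier lower bound of order $\sqrt\kappa$ for Hessians that are clustered everywhere up to a bounded number of exceptions.

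The word "everywhere" is the difficulty. Moreau envelopes of piecewise linear functions have only two Hessian eigenvalues almost everywhere, and they underlie the interpolation theory of Taylor, Hendrickx, and Glineur (2017). Ordinary smoothing destroys this property. For instance, smoothing each term of $\frac12\sum_{i=1}^m\max(z_i,0)^2$ creates $m$ stray eigenvalues near the origin. We show how to create only one.

Our construction borrows two classical ideas. Positivity of compound matrices separates eigenvalues (Gantmacher and Krein (2002), Schwarz (1970)), and a Jacobian can change substantially by varying slowly over many scales (John (1961)). The result is similar in spirit to the simplification of Lagrangian singularities by Álvarez-Gavela (2018). That work controls tangencies with one foliation, which corresponds to a single spectral value. Here we must control a prescribed interval while preserving the bounds $\mu$ and $L$.

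Section 2 describes what clustering does provide. Section 3 contains the smoothing construction, and section 4 the interpolation theorem. Complexity bounds follow in section 5, and limitations are discussed in section 6.

**Notation.** Norms are Euclidean or spectral, smooth means $C^\infty$, and arithmetic is exact. We write $z_+=\max(z,0)$ componentwise and $\mathbf 1$ for a vector of ones. Eigenvalues are numbered in decreasing order. The inequality $\|B^{\pm1}\|\le C$ bounds both $B$ and its inverse.

## 2. What clustering provides.

The first result is the usual polynomial bound for CR.

**PROPOSITION 1.** *Let $\mu>0$ and $f\in\mathcal C_1(\delta)$. At every $x$ and for every right-hand side, the CR residuals for $\nabla^2f(x)$ satisfy $\|r_3\|\le\delta\kappa^2\|r_0\|$.*

*Proof.* Let $\lambda_0$ be the stray eigenvalue, or $L$ if there is none. The polynomial $(1-\lambda/\mu)(1-\lambda/L)(1-\lambda/\lambda_0)$ equals $1$ at zero and vanishes at $\lambda_0$. Its modulus is at most $\delta\kappa$ on the lower cluster and $\delta\kappa^2$ on the upper one. The result follows because CR minimizes the residual. ∎

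We use the following form of the standard interpolation inequality. Let $\phi$ be convex with a $b$-Lipschitz gradient, where $0<b\le1$. Set $p(x)=\nabla\phi(x)$, $q(x)=x-p(x)$, and

$$\ell_x(y)=\phi(x)-\tfrac12\|p(x)\|^2+p(x)^T(y-q(x)).\tag{3}$$

By Nesterov (2004, Theorem 2.1.5),

$$\begin{aligned}\ell_{x'}(q(x'))-\ell_x(q(x'))&=\phi(x')-\phi(x)-p(x)^T(x'-x)-\tfrac12\|p(x')-p(x)\|^2\\&\ge\tfrac12(1/b-1)\|p(x')-p(x)\|^2\ge0.\end{aligned}\tag{4}$$

The next result shows that the stray eigenvalue in our main theorem is indispensable.

**THEOREM 1.** *Let $\mu>0$, and let $f\in\mathcal C_0(\delta)$ have minimizer $x_*$. For any $x_0$, the steps $x_1=x_0-\nabla f(x_0)/L$ and $x_2=x_1-\nabla f(x_1)/\mu$ satisfy*

$$\|x_2-x_*\|\le(\kappa-1)\sqrt{2\delta}\,\|x_0-x_*\|.$$

*Proof.* Assume $x_*=0$ and let $\phi=(f-\frac\mu2\|\cdot\|^2)/(L-\mu)$. Then $p(0)=q(0)=0$ and $\nabla f=Lp+\mu q$.

The Jacobian $2\nabla^2\phi-I$ of $p-q$ has an inverse of norm at most $1/(1-2\delta)$. By Hadamard's global inverse function theorem, $p-q$ is a diffeomorphism of $\mathbb R^n$, and its inverse has that Lipschitz constant. Hence

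$$p(x)^Tq(x)=\tfrac14\big(\|x\|^2-\|p(x)-q(x)\|^2\big)\le\delta\|x\|^2.$$

Write $p_i=p(x_i)$ and $q_i=q(x_i)$. Summing (4) around the cycles $(0,x_i,0)$ and $(0,x_1,x_0,0)$ gives

$$p_i^Tq_i\ge0,\qquad p_1^Tq_0\le p_0^Tq_0+p_1^Tq_1.$$

Since $x_1=(1-1/\kappa)q_0$, we have $\|x_1\|\le\|x_0\|$ and

$$\|p_1\|^2\le p_1^Tx_1=(1-1/\kappa)\,p_1^Tq_0\le2\delta\|x_0\|^2.$$

Finally, $x_2=-(\kappa-1)p_1$. ∎

## 3. Smoothing with one stray eigenvalue.

For $0<\alpha<1$, we call a symmetric matrix *$\alpha$-split* if its eigenvalues are at least $-\alpha$ and at most one of them lies in $(\alpha,1/\alpha)$. In this section, we smooth the penalty $\frac K2\|z_+\|^2$ on $\mathbb R^m$ so that its Hessian is everywhere $\alpha$-split. Before smoothing, we bend the hyperplanes $z_i=0$ so that their normals are in a special position wherever they meet.

### 3.1. Background.

The compound matrix $B^{(k)}$ consists of the $k\times k$ minors of an $m\times m$ matrix $B$. If $B$ has rows $b_1,\dots,b_m$, then the row of $B^{(k)}$ indexed by $S=\{i_1<\dots<i_k\}$ is

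$$b_S=b_{i_1}\wedge\dots\wedge b_{i_k},$$

which we treat as a column vector. Taking compounds commutes with products and transposition. The singular values of $B^{(k)}$ are the products of $k$ singular values of $B$. In particular, they lie in $[C^{-m},C^m]$ if $\|B^{\pm1}\|\le C$.

Fix $0<\xi<1$, and let $\mathcal Z,\mathcal P\subseteq\{1,\dots,m\}$ be disjoint. A set $S$ is *admissible* if $\mathcal P\subseteq S\subseteq\mathcal P\cup\mathcal Z$. An invertible $B$ is *$(\mathcal Z,\mathcal P)$-aligned* if

$$b_S^Tb_T>(1-\xi)\|b_S\|\|b_T\|\quad\text{for all admissible }S,T\text{ with }|S|=|T|.\tag{5}$$

This is automatic when $|\mathcal Z|\le1$.

### 3.2. Aligned matrices.

Alignment separates eigenvalues, whatever the weights attached to $\mathcal Z$.

**LEMMA 1.** *Let $0<\alpha<1$, $\xi=2^{-m-2}\alpha^2$, $C\ge1$, and $K>2^{m+1}C^{4m}/\alpha^3$. Let $B$ be $(\mathcal Z,\mathcal P)$-aligned with $\|B^{\pm1}\|\le C$. Let $D=\operatorname{diag}(d_i)$, where $d_i=K$ on $\mathcal P$, $d_i\ge0$ on $\mathcal Z$, and $d_i=0$ elsewhere. Then $M=B^TDB$ has at most one eigenvalue in $[\alpha,1/\alpha]$.*

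*Proof.* Suppose that $\lambda_k$ and $\lambda_{k+1}$ both lie in that interval, and let $\pi=\lambda_1\cdots\lambda_k$. The two largest eigenvalues of

$$M^{(k)}=\sum_{|S|=k}d_S\,b_Sb_S^T,\qquad d_S=\prod_{i\in S}d_i,$$

are $\pi$ and $\pi\lambda_{k+1}/\lambda_k\ge\alpha^2\pi$. Its trace is at most $2^m\pi$. Write $M^{(k)}=M_1+M_2$, where $M_1$ collects the admissible sets.

If $S$ is not admissible and $d_S\ne0$, then $S'=S\cup\mathcal P$ has $k+j$ elements with $j\ge1$. The number $d_{S'}\|b_{S'}\|^2$ is at most the largest eigenvalue of $M^{(k+j)}$, which is at most $\pi\alpha^{-j}$. Therefore

$$d_S\|b_S\|^2\le C^{4m}K^{-j}d_{S'}\|b_{S'}\|^2\le\frac{C^{4m}\pi}{K\alpha}.$$

Summing gives $\|M_2\|<\frac12\alpha^2\pi$.

If $M_1\ne0$, fix an admissible $T$ of size $k$. By (5), the squared sine of the angle between $b_T$ and any $b_S$ occurring in $M_1$ is at most $2\xi$. For unit $w\perp b_T$, we obtain

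$$w^TM_1w\le2\xi\operatorname{tr}M_1\le\tfrac12\alpha^2\pi.$$

Whether or not $M_1=0$, the second eigenvalue of $M^{(k)}$ is thus less than $\alpha^2\pi$, a contradiction. ∎

We next give a flow that both creates and preserves alignment. Call two elements of $\mathcal Z$ *neighbors* if they are consecutive in $\mathcal Z$. Define the symmetric $m\times m$ matrix $E=E_{\mathcal Z,\mathcal P}$ by

$$E_{ii'}=(-1)^{\#\{j\in\mathcal P\,:\,j\text{ lies between }i\text{ and }i'\}}$$

if $i$ and $i'$ are neighbors, and $E_{ii'}=0$ otherwise. Note that $\|E\|\le2$.

**LEMMA 2.**

1. *If $B$ is $(\mathcal Z,\mathcal P)$-aligned, then so is $e^{tE}B$ for all $t\ge0$.*
2. *There is $t_*>0$, depending only on $m$, $\xi$, and $C$, such that $e^{t_*E}B$ is $(\mathcal Z,\mathcal P)$-aligned whenever $\|B^{\pm1}\|\le C$.*

*Proof.* Let $b_i(t)$ be the rows of $e^{tE}B$, and let $S$ be admissible of size $k$. Differentiating $b_S(t)$ produces one term for each $i\in S\cap\mathcal Z$ and each neighbor $i'\notin S$ of $i$. In that term, $b_i$ is replaced by $E_{ii'}b_{i'}$.

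The elements of $S$ between $i$ and $i'$ are exactly those of $\mathcal P$. The sign produced by reordering the factors therefore cancels $E_{ii'}$. It follows that

$$b_S(t)=\sum_T(e^{tA})_{ST}\,b_T(0),\tag{6}$$

where $A$ is the adjacency matrix of a graph on the admissible sets of size $k$. Two sets are adjacent if they differ by moving one element of $\mathcal Z$ to a vacant neighbor. The graph is connected, because all elements can be moved to the leftmost positions.

The matrix $e^{tA}$ is nonnegative with positive diagonal. If (5) holds at $t=0$, then for nonzero nonnegative coefficient vectors $a$ and $a'$,

$$\Big(\sum a_Tb_T\Big)^T\Big(\sum a'_Tb_T\Big)>(1-\xi)\Big(\sum a_T\|b_T\|\Big)\Big(\sum a'_T\|b_T\|\Big).$$

The triangle inequality yields the first claim.

By the Perron–Frobenius theorem, the largest eigenvalue $\lambda$ of $A$ is simple and has a positive unit eigenvector $u$. Thus (6) gives

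$$e^{-t\lambda}b_S(t)\to u_S\sum_Tu_Tb_T(0)\qquad(t\to\infty),$$

uniformly for $\|B^{\pm1}\|\le C$. The sum has norm at least $C^{-m}$, so the angles in (5) tend to zero uniformly. There are finitely many choices of $k$, $\mathcal Z$, and $\mathcal P$, which proves the second claim. ∎

### 3.3. A slowly varying change of coordinates.

It is essential in the next result that $C$ does not depend on $\gamma$.

**LEMMA 3.** *Given $m$ and $\xi$, there is $C\ge1$ such that, for every $\gamma>0$, some smooth $\Theta:\mathbb R^m\to\mathbb R^m$ with Jacobian $\Theta'$ has the following properties.*

- *(a) If $|y_i|\ge1$, then $\Theta_i(y)=y_i$ and $\partial_i\Theta_j(y)=0$ for $j\ne i$.*
- *(b) $\|\Theta'(y)^{\pm1}\|\le C$ for all $y$.*
- *(c) $|\Theta_i(y)|\,\|\nabla^2\Theta_i(y)\|\le\gamma$ for all $i$ and $y$.*
- *(d) For all $y$, $\Theta'(y)$ is aligned for $\mathcal Z=\{i:\Theta_i(y)=0\}$ and $\mathcal P=\{i:\Theta_i(y)>0\}$.*

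*Proof.* Let $\bar y$ be the projection of $y$ onto $[-1,1]^m$. Under (a), $\Theta(y)-y$ and all derivatives of $\Theta$ depend only on $\bar y$. Moreover, $\Theta_i(y)=\Theta_i(\bar y)$ unless both have the same sign and modulus at least $1$. We may therefore use compactness as though $y$ ranged over the cube.

We prove by downward induction on $k$ that the lemma holds, with a constant $C_k$, if (d) is required only where $|\mathcal Z|>k$. For $k=m$, take the identity. The case $k=1$ is the lemma.

Assume the statement for some $k\ge2$. Take $t_*$ from Lemma 2 for $C_k$, and set $C_{k-1}=2e^{2t_*}C_k$. Given $\gamma$, let $\Theta$ be provided by the induction hypothesis.

*Step 1: the set where (d) fails.* Call this set $Y$. It is closed, because the inequalities (5) are strict and sets that are admissible near a point are admissible at that point. On $Y$, at most $k$ components of $\Theta$ vanish. By compactness, there is $0<r\le\frac13$ such that

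$$y\in Y\quad\Longrightarrow\quad\#\{i:|\Theta_i(y)|\le2r\}\le k.\tag{7}$$

*Step 2: the correction.* Fix a smooth $\zeta:\mathbb R\to[0,1]$ that vanishes on $[-r,r]$ and equals $1$ outside $(-2r,2r)$. For $0<\rho<r/2$, choose a smooth $\chi:\mathbb R^k\to[0,1]$, equal to $1$ near zero and supported in $\|w\|\le\rho$, such that

$$\|w\|\|\nabla\chi(w)\|+\|w\|^2\|\nabla^2\chi(w)\|\le\rho.$$

One may take $\chi(w)=\chi_0(R^{-1}\log(\|w\|/\rho))$ with $R$ large, where $\chi_0$ is a fixed smooth step equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$.

For $|\mathcal Z|=k$, define

$$U_{\mathcal Z}=\{z:|z_i|<r/2\text{ for }i\in\mathcal Z,\ |z_j|>r/2\text{ for }j\notin\mathcal Z\},$$

$$\tau_{\mathcal Z}(z)=t_*\,\chi(z_{\mathcal Z})\prod_{j\notin\mathcal Z}\zeta(z_j).$$

These open sets are disjoint, and $U_{\mathcal Z}$ contains the closed support of $\tau_{\mathcal Z}$. On $U_{\mathcal Z}$, the set $\mathcal P=\{j\notin\mathcal Z:z_j>0\}$ is locally constant. Put

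$$\Lambda(z)=\exp\big(\tau_{\mathcal Z}(z)E_{\mathcal Z,\mathcal P}\big)z\quad\text{on }U_{\mathcal Z},$$

and $\Lambda(z)=z$ elsewhere. Then $\Lambda$ is smooth and satisfies (a). Hence $\widehat\Theta=\Lambda\circ\Theta$ satisfies (a).

*Step 3: properties (b) and (c).* Constants in $O(\cdot)$ are independent of $\rho$ and of the point. On the support of $\tau=\tau_{\mathcal Z}$,

$$\|z_{\mathcal Z}\|\le\rho,\qquad\|z_{\mathcal Z}\|\|\nabla\tau\|+\|z_{\mathcal Z}\|^2\|\nabla^2\tau\|=O(\rho).$$

Because $E$ acts only on the coordinates in $\mathcal Z$, we obtain $\Lambda'=e^{\tau E}+O(\rho)$. This gives (b), with constant $C_{k-1}$, for small $\rho$.

On the same support, for $i\in\mathcal Z$,

$$|\Lambda_i|=O(\|z_{\mathcal Z}\|),\qquad\|\nabla^2\Lambda_i\|=O\big(\|\nabla\tau\|+\|z_{\mathcal Z}\|\|\nabla\tau\|^2+\|z_{\mathcal Z}\|\|\nabla^2\tau\|\big).$$

The chain rule yields

$$|\widehat\Theta_i|\|\nabla^2\widehat\Theta_i\|\le C_k^2|\Lambda_i|\|\nabla^2\Lambda_i\|+|\Lambda_i|\sum_j|\partial_j\Lambda_i|\|\nabla^2\Theta_j\|=O(\rho).$$

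In all other cases, $\widehat\Theta_i=\Theta_i$ near the point considered. Thus (c) holds for small $\rho$.

*Step 4: property (d).* Let $z=\Theta(y)$, and suppose that $\Lambda(z)$ has at least $k$ zero components.

If $z$ lies in no $U_{\mathcal Z}$, then $\Lambda$ is the identity near $z$. Since $z$ has at least $k$ zero components and lies in no $U_{\mathcal Z}$, more than $k$ of its components have modulus at most $2r$. By (7), $y\notin Y$, so (d) holds.

If $z\in U_{\mathcal Z}$, then the components outside $\mathcal Z$ are nonzero and unchanged. Hence $\Lambda(z)_{\mathcal Z}=0$, and so $z_{\mathcal Z}=0$. Consequently,

$$\Lambda(z)=z,\qquad\widehat\Theta'(y)=e^{\tau(z)E}\,\Theta'(y).$$

If $\tau(z)=t_*$, part 2 of Lemma 2 applies. Otherwise, $|z_j|<2r$ for some $j\notin\mathcal Z$. Then $y\notin Y$ by (7), and part 1 applies. ∎

### 3.4. The smoothed penalty.

**PROPOSITION 2.** *Given $m$ and $0<\alpha<1$, there is $K_0$ such that, for all $K\ge K_0$ and $\eta>0$, some smooth $Q:\mathbb R^m\to\mathbb R$ has the following properties.*

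1. *$\nabla^2Q(z)$ is $\alpha$-split for all $z$.*
2. *$|\partial_iQ(z)-K(z_i)_+|\le\eta$ for all $z$, and the difference is zero if $|z_i|\ge\eta$.*
3. *$Q(z)=\frac K2\|z_+\|^2$ if $|z_i|\ge\eta$ for all $i$.*

*Proof.* Take $\xi$ from Lemma 1 with $\alpha/2$ in place of $\alpha$. Take $C$ from Lemma 3, and then $K_0$ large enough for Lemma 1. Given $K\ge K_0$, take $\Theta$ from Lemma 3 with $\gamma=\alpha/(4mK)$.

For $0<\omega<1$, let $\psi$ be smooth and convex with $\psi(t)=\frac12t_+^2$ for $|t|\ge\omega$. To construct it, mollify $\frac12t_+^2$ with a narrow even kernel, and remove the resulting small additive constant with a smooth step on $[\omega/2,\omega]$. Convexity gives $0\le\psi'(t)\le|t|+\omega$.

Set $Q_0=K\sum_i\psi(\Theta_i)$. Then

$$\nabla^2Q_0=\Theta'^T\operatorname{diag}\big(K\psi''(\Theta_i)\big)\Theta'+K\sum_i\psi'(\Theta_i)\nabla^2\Theta_i.\tag{8}$$

By (c), the last term has norm at most $\alpha/4+O(\omega)$, which is at most $\alpha/2$ for small $\omega$.

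We claim that, for small $\omega$ and all $y$, the matrix $\Theta'(y)$ is aligned for

$$\mathcal Z=\{i:|\Theta_i(y)|\le\omega\},\qquad\mathcal P=\{i:\Theta_i(y)>\omega\}.$$

Otherwise, there are $\omega_l\to0$, points $y_l\to y$ in the cube, and a fixed pair $S,T$ that is admissible and violates (5) at every $y_l$. This pair is admissible for the sets in (d) at $y$, and it violates (5) there. This contradicts (d).

Lemma 1 now shows that all but at most one of the eigenvalues of the first term in (8) lie in $[0,\alpha/2)\cup(2/\alpha,\infty)$. By Weyl's inequality, $\nabla^2Q_0$ is $\alpha$-split.

By (a), $\partial_iQ_0(y)=K(y_i)_+$ if $|y_i|\ge1$, and $Q_0(y)=\frac K2\|y_+\|^2$ if this holds for all $i$. Since $\nabla^2Q_0$ is bounded, $\partial_iQ_0(y)-K(y_i)_+$ is bounded on $\mathbb R^m$. The function $Q(z)=\sigma^2Q_0(z/\sigma)$ has all three properties for small $\sigma>0$. ∎

## 4. Interpolation with one stray eigenvalue.

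**THEOREM 2.** *Let $n\ge1$, let $\mu<\nu<\mu'<L'<L$, and suppose that $\nu<\mu+\delta(L-\mu)$. Let $F\in\mathcal F(\mu',L')$, let $X\subset\mathbb R^n$ be finite and nonempty, and let $\epsilon>0$. Then there is $f\in\mathcal C_1(\delta)$ such that $f\le F+\epsilon$ on $\mathbb R^n$ and*

$$f(x+s)=F(x)+\nabla F(x)^Ts+\tfrac12\nu\|s\|^2\tag{9}$$

*for every $x\in X$ and all sufficiently small $s$.*

*Proof.* The function $\phi=(F-\frac\nu2\|\cdot\|^2)/(L-\nu)$ is strongly convex, and its gradient is $b$-Lipschitz with $b<1$. We use the notation of (3).

*Step 1: a nondegenerate piecewise linear function.* Call the affine functions $\ell_x$, $x\in X$, *original*. By (4), $\ell_x$ is strictly larger than every other original function at $q(x)$.

For each pair of distinct points $x,x'\in X$, add the function $\frac12(\ell_x+\ell_{x'})+c_{xx'}$. Take the constants $c_{xx'}>0$ small enough that $\ell_x$ remains the unique largest function at $q(x)$. Number all the functions $\ell_1,\dots,\ell_m$, denote their gradients by $p_i$, and let $G=\max_i\ell_i$.

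We claim that, for generic constants, there is $\eta_0>0$ such that

$$\big(p_i:\ \ell_i(y)\ge G(y)-\eta_0\big)\ \text{ is affinely independent for every }y.\tag{10}$$

If $\eta_0$ is smaller than every $c_{xx'}$, the family in (10) involves at most one original function.

Consider any affinely dependent family that involves at most one original function. Fix $a\ne0$ supported on it, with $\sum a_i=0$ and $\sum a_ip_i=0$. Then $\sum a_i\ell_i$ is constant. Since $a$ has at least two nonzero entries, this constant depends nontrivially on some $c_{xx'}$. It is therefore nonzero for all such families if the constants avoid finitely many hyperplanes.

If the family occurred in (10), the constant would equal $\sum a_i(\ell_i(y)-G(y))$ and have modulus at most $\eta_0\sum|a_i|$. A small $\eta_0$ excludes this and proves (10).

Decrease $\eta_0$ so that, near $q(x)$, only $\ell_x$ is within $\eta_0$ of $G$.

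For an affinely independent family $S$ and $j\in S$, let $P_{S,j}$ have rows $(p_i-p_j)^T$, $i\in S\setminus\{j\}$. These finitely many matrices have full row rank. Choose $\Gamma\ge1$ so that all their singular values lie in $[1/\Gamma,\Gamma]$.

*Step 2: smoothing the maximum.* Let $0<\beta\le\frac12$, to be fixed below, and set $\alpha=\beta/(4\Gamma^2)$. Take $Q$ from Proposition 2 with

$$K\ge\max(K_0,\,3m/\alpha,\,2/\eta_0),\qquad\eta=1/(4mK).$$

For fixed $y$, consider the function $t\mapsto t+Q(z)$, where $z_i=\ell_i(y)-t$. Its derivative tends to $-\infty$ as $t\to-\infty$ and equals $1$ for large $t$, so it has a stationary point.

At any stationary point, $|K\sum_i(z_i)_+-1|\le m\eta\le\frac12$. A largest component $z_j$ therefore satisfies

$$\eta<\frac1{2mK}\le z_j\le\frac3{2K}.\tag{11}$$

Let $S=\{i:z_i\ge-\eta\}$. For $i\in S$, (11) gives $\ell_i(y)\ge G(y)-2/K$. By (10), the family $S$ is affinely independent.

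By part 2 of Proposition 2, $\nabla^2Q(z)$ is block diagonal. Its blocks are the scalar $K$ at index $j$, an $\alpha$-split matrix $W$ on $S\setminus\{j\}$, and zero outside $S$. The second derivative in $t$ is thus at least $K-m\alpha>0$ at every stationary point.

It follows that the stationary point $t(y)$ is unique, and it is smooth by the implicit function theorem. Define

$$h(y)=t(y)+Q\big(\ell(y)-t(y)\mathbf 1\big)+\frac1{2K}.$$

Near $q(x)$, for $x\in X$, we have $S=\{j\}$, $z_j=1/K$, and $Q(z)=1/(2K)$. Hence $h=\ell_x$ there.

*Step 3: the Hessian of $h$.* Eliminating $t$ gives $\nabla^2h(y)=P_{S,j}^T\widetilde WP_{S,j}$, where

$$w^T\widetilde Ww=\min_{\sigma\in\mathbb R}\ \big[K\sigma^2+(w+\sigma\mathbf 1)^TW(w+\sigma\mathbf 1)\big].$$

If $S=\{j\}$, this Hessian is zero. Otherwise, obtain $W_+$ from $W$ by projecting its eigenvalues onto $[0,1/\alpha]$. Then $W\succeq W_+-\alpha I$, and so

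$$(w+\sigma\mathbf 1)^TW(w+\sigma\mathbf 1)\ge\tfrac12w^TW_+w-2\alpha\|w\|^2-m(1/\alpha+2\alpha)\sigma^2.$$

Using $K\ge3m/\alpha$ for the lower bound and $\sigma=0$ for the upper bound, we find

$$\tfrac12W_+-2\alpha I\preceq\widetilde W\preceq W.$$

Since $1/(2\alpha)-2\alpha\ge1/(4\alpha)$, the matrix $\widetilde W$ is $4\alpha$-split. Congruence by $P_{S,j}$ multiplies each eigenvalue by a factor in $[\Gamma^{-2},\Gamma^2]$ and appends zeros. Therefore $\nabla^2h(y)$ is $\beta$-split for every $y$.

*Step 4: the Moreau envelope.* Let

$$\widetilde\phi(x)=\min_y\ \big[h(y)+\tfrac12\|x-y\|^2\big],\qquad f=\tfrac\nu2\|\cdot\|^2+(L-\nu)\widetilde\phi.$$

The minimization is strongly convex, so $\widetilde\phi$ is smooth. Its Hessian is $\nabla^2h(I+\nabla^2h)^{-1}$, evaluated at the minimizing $y$. The eigenvalues of this matrix lie in $[-2\beta,1)$, and at most one lies in $(\beta,1-\beta)$. Because $\mu<\nu<\mu+\delta(L-\mu)$, a sufficiently small $\beta$ ensures that $f\in\mathcal C_1(\delta)$.

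For $x\in X$ and small $s$, the minimizer that defines $\widetilde\phi(x+s)$ is $q(x)+s$. Thus $\widetilde\phi(x+s)=\phi(x)+p(x)^Ts$, which is (9).

It remains to bound $f$ from above. At the point $z$ of Step 2, lower the coordinates in $S$ to $-\eta$, one at a time, which brings $Q$ to zero. Each coordinate moves by at most $2/K$, with partial derivative at most $2$ in modulus. Hence $Q(z)\le4m/K$. Since $t(y)\le G(y)$, we get $h\le G+5m/K$.

By taking the constants $c_{xx'}$ small and $K$ large, we can therefore ensure that

$$h\le\max_{x\in X}\ell_x+\frac{\epsilon}{L-\nu}.$$

For any $x'$, use $y=q(x')$ in the definition of $\widetilde\phi(x')$ and apply (4). This gives $\widetilde\phi\le\phi+\epsilon/(L-\nu)$, that is, $f\le F+\epsilon$. ∎

**COROLLARY 1.** *For every $n$ and $\delta$, the class $\mathcal C_1(\delta)$ is dense in $\mathcal F(\mu,L)$ for uniform convergence of values and gradients on compact sets.*

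*Proof.* Given $F\in\mathcal F(\mu,L)$, first replace it by $(1-\sigma)F+\frac\sigma4(\mu+L)\|\cdot\|^2$ with small $\sigma>0$. Then apply Theorem 2 on a fine net of the compact set. All the gradients involved have Lipschitz constant $\max(|\mu|,|L|)$. ∎

## 5. Consequences for linesearch and trust-region methods.

A *query* at $x$ returns $f(x)$ and all derivatives of $f$ at $x$. A deterministic method chooses each query, and its output, from the previous answers. This model includes the inexact Newton methods of Dahito and Orban (2019), with every trial point counted and all Hessian-vector products free.

**COROLLARY 2.** *Let $F$ and $\nu$ be as in Theorem 2. Run a deterministic method for finitely many queries, answering each with $F(x)$, $\nabla F(x)$, the Hessian $\nu I$, and zero higher derivatives. Then some $f\in\mathcal C_1(\delta)$ produces exactly the same run. If $\mu\ge0$, then $f$ can be chosen to attain the minimum value of $F$ at the minimizer of $F$.*

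*Proof.* Let $X$ contain the query points and, if $\mu\ge0$, the minimizer of $F$. Apply (9). ∎

On this $f$, the method is a first-order method applied to $F$. In particular, every Krylov step for (2) is parallel to the gradient.

### 5.1. Strongly convex problems.

**THEOREM 3.** *Let $0<\mu<L$, $0<\delta<\frac12$, $N\ge1$, and $n\ge3N+1$. For every deterministic method that makes $N$ queries, there is $f\in\mathcal C_1(\delta)$, with minimizer $x_*\ne0$, on which the output $\widehat x$ satisfies*

$$\|\widehat x-x_*\|\ge\frac12\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^N\|x_*\|.$$

*Proof.* We combine Corollary 2 with the classical quadratic construction (Nemirovski and Yudin (1983), Nesterov (2004)).

Choose $\mu<\mu'<L'<L$, and set $\theta=(\sqrt{L'/\mu'}-1)/(\sqrt{L'/\mu'}+1)$. Take $\mu'$ and $L'$ so close to $\mu$ and $L$ that $\theta^N/\sqrt2$ exceeds the factor in the theorem. Fix $\nu$ as in Theorem 2.

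For orthonormal $v_1,\dots,v_{2N}$ and $u_j=v_j^Tx$, let

$$F(x)=\frac{L'-\mu'}8\Big[(1-u_1)^2+\sum_{j=1}^{2N-1}(u_j-u_{j+1})^2+(1-\theta)u_{2N}^2\Big]+\frac{\mu'}2\|x\|^2.$$

Then $F\in\mathcal F(\mu',L')$. Since $\theta+1/\theta=2+4\mu'/(L'-\mu')$, its minimizer is $x_*=\sum_j\theta^jv_j$.

Answer the queries as in Corollary 2. After query $j$ is proposed, choose $v_j$ orthogonal to the first $j$ queries and to $v_1,\dots,v_{j-1}$. The answer to that query depends only on $v_1,\dots,v_j$.

Finally, choose $v_{N+1},\dots,v_{2N}$ orthogonal to all queries, to $\widehat x$, and to the preceding vectors. This is possible because $n\ge3N+1$. We obtain

$$\|\widehat x-x_*\|^2\ge\sum_{j=N+1}^{2N}\theta^{2j}\ge\tfrac12\theta^{2N}\|x_*\|^2.$$

Corollary 2 provides $f$. ∎

Starting from the origin, a guaranteed relative error $\epsilon$ in high dimension therefore requires

$$N\ge\tfrac12(\sqrt\kappa-1)\log\frac1{2\epsilon}.$$

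For $\kappa\ge2$ and $\epsilon\le\frac14$, accelerated gradient methods attain this order on all of $\mathcal F(\mu,L)$. The bound does not depend on $\delta$. By Proposition 1, it holds even when three CR iterations solve every Newton system of $f$ to any accuracy prescribed in advance.

### 5.2. Nonconvex problems.

We use the following result of Carmon et al. (2020, Theorem 1 with $p=1$). There is an absolute constant $c>0$ such that, for all $L',\Delta',\epsilon>0$ and every deterministic first-order method defined in all dimensions, some $F\in\mathcal F(-L',L')$ satisfies $F(0)-\inf F\le\Delta'$ and $\|\nabla F\|>\epsilon$ at every query of index less than $cL'\Delta'/\epsilon^2$.

**THEOREM 4.** *Let $\mu=-L<0$, $0<\delta<\frac12$, and $\Delta,\epsilon>0$. For every deterministic method defined in all dimensions, there are $n$ and $f\in\mathcal C_1(\delta)$ such that $f(0)-\inf f\le\Delta$ and $\|\nabla f\|>\epsilon$ at every query of index less than $cL\Delta/(4\epsilon^2)$.*

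*Proof.* Take $L'=-\mu'=L/2$ and fix $\nu$ as in Theorem 2. Supplying the Hessian $-\nu I$ and zero higher derivatives turns the method into a first-order method. Let $F$ be given by the result above, with $\Delta'=\Delta/2$.

Apply Theorem 2 to $-F$, with tolerance $\Delta/2$ and with $X$ consisting of the origin and the relevant queries. Let $f$ be the negative of the resulting function. Since $\mu=-L$, we have $f\in\mathcal C_1(\delta)$. This function reproduces the run, and it satisfies $f(0)=F(0)$ and $f\ge F-\Delta/2$. ∎

## 6. Discussion.

With two sufficiently tight clusters, one stray eigenvalue costs CR one extra iteration. In high-dimensional strongly convex minimization, it raises the deterministic worst-case cost from two evaluations to that of a problem with no spectral structure. Fast inner convergence at every point is therefore not enough to improve the global complexity of a Newton–Krylov method, whichever inner solver is used.

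Our functions are smooth, but their third derivatives may be very large. The results do not conflict with local superlinear convergence, or with global bounds that involve a Lipschitz constant of the Hessian. Theorem 1 needs no such constant, so the contrast between the two classes is due to the stray eigenvalue alone. We do not know the smallest Hessian Lipschitz constant for which Theorem 3 remains true.

The function in Corollary 2 depends on the queries, and we make no claim about randomized methods.

Finally, the number of eigenvalues in each cluster varies with $x$ in our construction, as eigenvalues cross the gap one after another. It remains to determine the complexity when both cluster sizes stay within a bounded distance of fixed, large values. The answer would tell whether a preconditioner that controls multiplicities as well as locations can guarantee a global gain.
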